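\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\step}[2]{\medskip\noindent\textit{Step #1: #2.}}

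\title{Characterization of stationary measure-valued P\'olya urn sequences\\
with random reinforcement of integrable or visible mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study measure-valued P\'olya urn sequences with random reinforcement. Whenever a color $x$ is drawn, the urn receives a random finite non-negative measure whose law depends only on $x$, and only the colors are recorded. We first show that every stationary sequence of this kind is exchangeable. Our main theorem assumes that the sequence is not i.i.d.\ and that the added mass either has finite mean or is visible, i.e.\ a function of the drawn color. The sequence is then stationary if and only if the reinforcement is non-random and is built from a regular conditional distribution of the base measure, where some colors may trigger no reinforcement. This extends the representation theorem of Sariev and Savov, in which non-random reinforcement is a hypothesis. When the mass is visible, and in particular for all non-random reinforcements, balanced or not, exchangeability of the first three draws already implies exchangeability of the whole sequence. We show that this implication can fail for a bounded mass that is not visible.
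\end{abstract}

\section{Introduction}

In P\'olya's urn, each drawn ball goes back together with a fixed number $m$ of new balls of its color. With two colors and initial weights $w_0,w_1>0$, the draws $X_n\in\{0,1\}$ obey
\[
\PP(X_{n+1}=1\mid X_1,\ldots,X_n)=\frac{w_1+m\sum_{i=1}^nX_i}{w_0+w_1+mn}\qquad\text{a.s.}
\]
This rule produces an exchangeable sequence with a Beta prior, and its analogue on a general space of colors produces the Dirichlet process \cite{BM}. It is natural to ask how much the reinforcement can be changed before exchangeability is lost.

Measure-valued P\'olya urns \cite{BT,MM,Janson} are a convenient setting for this question. The urn is a finite measure on a space $\X$, initially $\theta\nu$ with $\theta>0$ and $\nu$ a probability measure, and each draw adds another finite measure to it. If the color $x$ always triggers the same measure $R_x$, the draws satisfy
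\begin{equation}\label{eq:mvps}
\PP(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)=\frac{\theta\nu(\cdot)+\sum_{i=1}^nR_{X_i}(\cdot)}{\theta+\sum_{i=1}^nR_{X_i}(\X)}\qquad\text{a.s.}
\end{equation}
and form a \emph{measure-valued P\'olya urn sequence} (MVPS).

The exchangeable members of this class are known. Berti et al.\ \cite{Berti} proved that \eqref{eq:mvps} is exchangeable when $R=\nu(\cdot\mid\cG)$ for a sub-$\sigma$-algebra $\cG$. Sariev and Savov \cite[Theorems 3.2 and 3.7]{SS} proved the converse: if $R_x(\X)>0$ for all $x$ and the sequence is exchangeable but not i.i.d., then
\begin{equation}\label{eq:SS}
R_x(\cdot)=m\,\nu(\cdot\mid\cG)(x)\qquad\text{for $\nu$-a.e.\ }x,
\end{equation}
for some $m>0$ and some $\cG$. The same authors gave sufficientness postulates for these models in \cite{SS2}. Chorbadzhiyska, Sariev and Savov \cite{CSS} extended \eqref{eq:SS} to kernels that vanish on a set of colors. They also showed that balanced conditionally identically distributed MVPSs are exchangeable, whereas unbalanced ones need not be.

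These characterizations take the reinforcement to be non-random. Many urn models instead add a random measure, with a law that depends on the drawn color \cite{Janson,FPS,SFP}. For the diagonal model, which adds a random amount of the drawn color, it is noted in \cite[Section 1]{CSS} that exchangeability requires the amount to be constant. Janson \cite{Janson} showed that any randomly reinforced urn can be realized as a non-randomly reinforced urn on $\X\times[0,1]$. This does not reduce the general problem to \eqref{eq:SS}, because one would need exchangeability of the enlarged colors, and the hypothesis concerns only their first coordinates. The conditional law of $X_{n+1}$ given the past colors is now an average over unobserved urn compositions, and in general it does not have the form \eqref{eq:mvps}.

In this work we extend the representation \eqref{eq:SS} to random reinforcement, and we weaken exchangeability to stationarity. Suppose that the added mass has finite mean or is a function of the drawn color. Our main theorem says that if the sequence of colors is stationary and not i.i.d., then the reinforcement is non-random and has the form \eqref{eq:SS}, up to the null component found in \cite{CSS}. When the mass is a function of the color, we need only the exchangeability of $(X_1,X_2,X_3)$. For balanced non-random reinforcement, the sufficiency of three draws is contained in \cite[Theorem 7]{Berti}, while the treatment of unbalanced urns in \cite{SS} uses four. When the mass is not a function of the color, we show that three draws can be insufficient. The main theorem is then proved by a different method, which compares the directing random measures of two coupled urns.

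Section \ref{sec:model} fixes the notation and defines the model. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:discussion} describes the cases that remain open.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

Throughout, $\X$ is a Polish space and $\cX$ is its Borel $\sigma$-algebra. We write $\mathbb{M}$ for the set of finite non-negative measures on $\X$, with the $\sigma$-algebra generated by the evaluation maps. For a measure $\mu$, a kernel $R$ and a function $g$, we put $\mu(g)=\int g\,d\mu$, $Rg(x)=R_x(g)$ and $\mu R=\int R_x\,\mu(dx)$. Since $\cX$ is generated by a countable algebra, two finite kernels or random measures that agree almost everywhere on each fixed set agree almost everywhere as measures. We use this fact without comment.

For a probability measure $\nu$ and a sub-$\sigma$-algebra $\cG\subseteq\cX$, the symbol $\nu(\cdot\mid\cG)$ denotes a \emph{regular conditional distribution} (r.c.d.). This is a probability kernel $\rho$ such that $x\mapsto\rho_x(A)$ is $\cG$-measurable and $\int_G\rho_x(A)\nu(dx)=\nu(A\cap G)$, for all $A\in\cX$ and $G\in\cG$.

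A sequence $(X_n)_{n\ge1}$ is \emph{stationary} if it has the same law as $(X_{n+1})_{n\geq1}$. A vector or sequence is \emph{exchangeable} if its law is unchanged when finitely many coordinates are permuted. By de Finetti's theorem \cite[Section 3]{Aldous}, an exchangeable sequence is conditionally i.i.d.\ given a random probability measure $\tP$, its \emph{directing random measure}, which is a measurable function of the sequence. For measurable $g\geq0$ we have $n^{-1}\sum_{i\le n}g(X_i)\to\tP(g)$ a.s. The sequence is i.i.d.\ exactly when $\tP$ is a.s.\ constant. We will use the following result.

\begin{theorem}[Theorems 7 and 9 in \cite{Berti}]\label{thm:berti}
If $X_1\sim\nu$ and \eqref{eq:mvps} holds with $R=\nu(\cdot\mid\cG)$, then $(X_n)_{n\ge1}$ is exchangeable, and its directing random measure has the law of $\sum_{j\geq1}V_jR_{Z_j}$. Here $(Z_j)$ is i.i.d.\ with law $\nu$, and $(V_j)$ is an independent stick-breaking sequence with parameter $\theta$, that is, $V_j=\beta_j\prod_{i<j}(1-\beta_i)$ with $\beta_j$ i.i.d.\ $\mathrm{Beta}(1,\theta)$.
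\end{theorem}

\subsection{Randomly reinforced MVPS}

Fix $\theta>0$, a probability measure $\nu$ on $\X$, and a probability kernel $Q$ from $\X$ to $\mathbb{M}$. For a sequence $(X_n,\xi_n)_{n\geq1}$ in $\X\times\mathbb{M}$, let $\cF_n=\sigma(X_i,\xi_i:i\leq n)$ and
\[
W_n=\xi_n(\X),\qquad\mu_n=\theta\nu+\sum_{i=1}^n\xi_i,\qquad S_n=\mu_n(\X),\qquad P_n=\frac{\mu_n}{S_n}.
\]
We call $(X_n)_{n\geq1}$ a \emph{randomly reinforced MVPS}, written RMVPS$(\theta,\nu,Q)$, if for every $n\geq0$
\begin{equation}\label{eq:model}
\PP(X_{n+1}\in dx,\ \xi_{n+1}\in d\eta\mid\cF_n)=P_n(dx)\,Q_x(d\eta)\qquad\text{a.s.}
\end{equation}
Thus $X_n$ is the $n$th color drawn, $\xi_n$ is the measure added after that draw, and $W_n$ is its mass, which may be zero. The choice $Q_x=\delta_{R_x}$ gives \eqref{eq:mvps}. Stationarity, exchangeability and the i.i.d.\ property always refer to the colors alone. For bounded measurable $g$,
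\begin{equation}\label{eq:increment}
P_{n+1}(g)-P_n(g)=\frac{\xi_{n+1}(g)-W_{n+1}P_n(g)}{S_{n+1}}.
\end{equation}
Note also that if every $X_n$ has law $\nu$, then the pairs $(X_n,\xi_n)$ are identically distributed.

We consider two conditions on the added mass.
\begin{enumerate}[(C1)]
\item \emph{Visible mass:} $W_1=f(X_1)$ a.s.\ for some measurable $f:\X\to[0,\infty)$.
\item \emph{Integrable mass:} $\E[W_1]<\infty$.
\end{enumerate}
Condition (C1) involves no moments. It holds for every MVPS, and for every randomly reinforced urn that is \emph{balanced}, meaning that $W_1$ is constant. When (C1) fails, we say that the mass is \emph{hidden}.

\section{Main results}\label{sec:results}

\subsection{General case}

Our first observation needs no assumption on $Q$.

\begin{proposition}\label{prop:stationary}
Every stationary RMVPS is exchangeable.
\end{proposition}

The reason is that the composition of the urn changes more and more slowly. The argument is a variant of the known link between convergent predictive distributions and asymptotic exchangeability \cite[Lemma 8.2]{Aldous}, though we do not need $P_n$ to converge. We can now state the main result.

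\begin{theorem}\label{thm:main}
Let $(X_n)_{n\geq1}$ be an RMVPS$(\theta,\nu,Q)$ that is not i.i.d.\ and satisfies \textup{(C1)} or \textup{(C2)}. The following are equivalent.
\begin{enumerate}[(i)]
\item $(X_n)_{n\geq1}$ is stationary.
\item $(X_n)_{n\geq1}$ is exchangeable.
\item There are a constant $m>0$, a countably generated $\sigma$-algebra $\cG\subseteq\cX$ and a set $B\in\cG$ with $\nu(B)>0$ such that, for $\nu$-a.e.\ $x$,
\begin{equation}\label{eq:form}
Q_x=\delta_{R_x},\qquad\text{where}\quad R_x(\cdot)=m\,\ind_B(x)\bigl\{\nu(B)\,\nu(\cdot\mid\cG)(x)+\nu(\cdot\cap B^c)\bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
If $W_1>0$ a.s., then $\nu(B)=1$ and the kernel in \eqref{eq:form} is \eqref{eq:SS}. For non-random reinforcement, the implication (ii)$\Rightarrow$(iii) is the representation of \cite{SS}, together with its extension to a null component in \cite[Theorem 4.10]{CSS}. Our proof does not use those results.
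\end{remark}

At the level of laws, the i.i.d.\ case need not be excluded. Under (C1) or (C2), randomizing the reinforcement produces no new priors.

\begin{corollary}\label{cor:prior}
Let $(X_n)_{n\geq1}$ be a stationary RMVPS$(\theta,\nu,Q)$ satisfying \textup{(C1)} or \textup{(C2)}. Then there are $m>0$, $\cG\subseteq\cX$ and $B\in\cG$ with $\nu(B)>0$ such that its directing random measure has the law of
\begin{equation}\label{eq:prior}
\nu(\cdot\cap B^c)+\nu(B)\sum_{j\geq1}V_j\,\nu(\cdot\mid\cG)(Z_j),
\end{equation}
where $(Z_j)$ is i.i.d.\ with law $\nu(\cdot\mid B)$ and $(V_j)$ is an independent stick-breaking sequence with parameter $\theta/m$.
\end{corollary}

\subsection{Visible mass}

Under (C1), the first three draws carry all the necessary information.

\begin{theorem}\label{thm:three}
Let $(X_n)_{n\geq1}$ be an RMVPS$(\theta,\nu,Q)$ satisfying \textup{(C1)}, and suppose that $(X_1,X_2,X_3)$ is exchangeable. Then $Q_x=\delta_{f(x)\nu}$ for $\nu$-a.e.\ $x$, or statement (iii) of Theorem \ref{thm:main} holds. In both cases $(X_n)_{n\geq1}$ is exchangeable, and in the first it is i.i.d.
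\end{theorem}

\begin{example}[Two draws are not enough]
Let $\X=\{0,1\}$, $\theta=1$, $\nu$ be uniform and $R_x=\delta_{1-x}$. By symmetry, $(X_1,X_2)$ is exchangeable. However, $(X_1,X_2,X_3)$ takes the values $(0,0,1)$ and $(0,1,0)$ with probabilities $5/48$ and $9/48$.
\end{example}

\begin{example}[Adding one ball of a random color]
Let $\rho=\nu(\cdot\mid\cG)$. After drawing $x$, sample $Y$ from $\rho_x$ and add $\delta_Y$ to the urn. The mean reinforcement is that of Theorem \ref{thm:berti}. Nevertheless, by Theorem \ref{thm:three}, the first three draws are not exchangeable unless $\rho_x$ is a point mass for $\nu$-a.e.\ $x$.
\end{example}

\subsection{Hidden mass}

The other half of Theorem \ref{thm:main} says that, outside the i.i.d.\ case, exchangeability rules out a hidden integrable mass.

\begin{theorem}\label{thm:hidden}
An exchangeable RMVPS that satisfies \textup{(C2)} and is not i.i.d.\ satisfies \textup{(C1)}.
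\end{theorem}

The proof uses the whole infinite sequence. The next result shows that the law of three draws would not be enough.

\begin{proposition}\label{prop:example}
There is an RMVPS on $\X=\{0,1\}$, with $W_1$ uniform on $\{1,2,3\}$ and independent of $X_1$, such that $(X_1,X_2,X_3)$ is exchangeable and $(X_n)_{n\geq1}$ is not stationary.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:stationary}]
The $W_n$ are identically distributed, so for $\varepsilon,L>0$,
\[
\PP(W_n>\varepsilon S_n)\leq\PP(W_1>L)+\PP(\varepsilon S_n<W_n\leq L).
\]
On the last event, $S_n-S_{n-1}>\varepsilon\theta$ and $S_n<L/\varepsilon$. Along any path this happens for at most $L/(\varepsilon^2\theta)$ indices $n$, so the probabilities of these events are summable. Letting $n\to\infty$ and then $L\to\infty$, we find that $W_n/S_n\to0$ in probability, and hence in $L^1$.

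Let $g_1,\ldots,g_k:\X\to[0,1]$ be measurable. Condition successively on $\cF_{n+k-1},\ldots,\cF_n$, each time replacing $P_{n+j-1}(g_j)$ by $P_n(g_j)$. This gives
\[
\Bigl|\E\prod_{j=1}^kg_j(X_{n+j})-\E\prod_{j=1}^kP_n(g_j)\Bigr|\leq\sum_{j=1}^k\E\bigl|P_{n+j-1}(g_j)-P_n(g_j)\bigr|,
\]
which tends to $0$ by \eqref{eq:increment}. By stationarity, $\E\prod_jg_j(X_j)=\lim_n\E\prod_jP_n(g_j)$, and the right-hand side is symmetric in $g_1,\ldots,g_k$.
\end{proof}

The sufficiency of \eqref{eq:form} is known from \cite{Berti} and \cite[Section 4.2]{CSS}. We include the short reduction to Theorem \ref{thm:berti}.

\begin{lemma}\label{lem:converse}
If \eqref{eq:form} holds for $\nu$-a.e.\ $x$, then $(X_n)_{n\geq1}$ is exchangeable, and its directing random measure has the law of \eqref{eq:prior}.
\end{lemma}

\begin{proof}
Put $b=\nu(B)$, $\nu_B=\nu(\cdot\mid B)$ and $\rho=\nu(\cdot\mid\cG)$. Since $\nu R\ll\nu$, induction shows that the law of every $X_n$ is absolutely continuous with respect to $\nu$ and that $\xi_n=R_{X_n}$ a.s. Therefore
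\[
P_n=\nu(\cdot\cap B^c)+b\,\frac{\theta\nu_B+m\sum_{i\leq n}\ind_B(X_i)\rho_{X_i}}{\theta+m\sum_{i\leq n}\ind_B(X_i)}\qquad\text{a.s.}
\]
As $B\in\cG$, the kernel $\rho$ is also a r.c.d.\ for $\nu_B$ given $\cG$, and $\rho_x(B)=1$ for $\nu$-a.e.\ $x\in B$. The following construction thus has the same predictive distributions. Toss independent coins with success probability $b$. At each failure, output an independent sample from $\nu(\cdot\mid B^c)$. At each success, output the next term of an independent MVPS with parameters $(\theta/m,\nu_B,\rho)$. By Theorem \ref{thm:berti}, this MVPS is exchangeable, with directing random measure $\tP_B$ distributed as $\sum_jV_j\rho_{Z_j}$. Given $\tP_B$, the output is i.i.d.\ with law $\nu(\cdot\cap B^c)+b\tP_B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:prior}]
Proposition \ref{prop:stationary} gives (i)$\Leftrightarrow$(ii), and Lemma \ref{lem:converse} gives (iii)$\Rightarrow$(ii). For the remaining implication we use Theorems \ref{thm:three} and \ref{thm:hidden}, which are proved independently below. Assume (ii). Then (C1) holds, by hypothesis or by Theorem \ref{thm:hidden}. As the sequence is not i.i.d., Theorem \ref{thm:three} gives (iii).

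For an i.i.d.\ sequence, the corollary holds with $B=\X$ and $\cG=\{\emptyset,\X\}$. Otherwise it follows from (iii) and Lemma \ref{lem:converse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
After dividing all masses by $\theta$, we may take $\theta=1$. Since $X_1$ and $X_2$ have law $\nu$, changing $Q$ on a $\nu$-null set does not affect the law of $(X_1,X_2,X_3)$. In determining the form of $Q$, we may therefore assume that $Q_x$ is carried by measures of mass $f(x)$, for every $x$. Put
\[
R_x=\int\eta\,Q_x(d\eta),\qquad a=1+f,\qquad t=\frac{f}{1+f},\qquad K_x=\frac{\nu+R_x}{a(x)}.
\]
The law of $(X_1,X_2)$ is the symmetric measure $\pi(dx,dy)=\nu(dx)K_x(dy)$.

\step{1}{the reinforcement is non-random}
Fix $L<\infty$ and a measurable set $A\subseteq\{f\leq L\}$. Define
\[
e(X_1,X_2)=\E[\xi_1(A)\mid X_1,X_2]-R_{X_1}(A),
\]
choosing a version with $|e(x,y)|\leq f(x)$. By \eqref{eq:model},
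\[
\PP(X_3\in A\mid X_1,X_2)=\frac{\nu(A)+R_{X_1}(A)+R_{X_2}(A)+e(X_1,X_2)}{1+f(X_1)+f(X_2)}.
\]
Exchangeability forces $e(X_1,X_2)=e(X_2,X_1)$ a.s. Hence $|e(X_1,X_2)|\ind_A(X_2)\leq L$ a.s., and
\[
\E[e(X_1,X_2)\ind_A(X_2)]=\E[e(X_1,X_2)\ind_A(X_1)]=0.
\]
On the other hand, for every $k<\infty$,
\begin{align*}
\E\bigl[e(X_1,X_2)\ind_A(X_2);\,f(X_1)\leq k\bigr]
&=\E\bigl[(\xi_1(A)-R_{X_1}(A))P_1(A);\,f(X_1)\leq k\bigr]\\
&=\E\Bigl[\frac{(\xi_1(A)-R_{X_1}(A))^2}{a(X_1)};\,f(X_1)\leq k\Bigr].
\end{align*}
Letting $k\to\infty$ gives $\xi_1(A)=R_{X_1}(A)$ a.s. Since $A$ and $L$ are arbitrary, $Q_x=\delta_{R_x}$ for $\nu$-a.e.\ $x$.

\step{2}{an identity for $K$}
Let $\Pi$ be the law of $(X_1,X_2,X_3)$. For $\{i,j,k\}=\{1,2,3\}$, write $a_i=a(x_i)$ and define probability measures on $\X^3$ by
\[
U_i=\nu(dx_i)K_{x_i}(dx_j)K_{x_i}(dx_k),\qquad U_i'=\nu(dx_i)\pi(dx_j,dx_k).
\]
By Step 1, the conditional law of $X_3$ given $(X_1,X_2)=(x_1,x_2)$ is $(a_1K_{x_1}+a_2K_{x_2}-\nu)/(a_1+a_2-1)$. Since $\pi$ is symmetric, this proves the case $k=3$ of
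\[
(a_i+a_j-1)\Pi+U_k'=a_iU_i+a_jU_j .
\]
The other two cases follow from the symmetry of $\Pi$. Add the cases $k=2,3$ and subtract the case $k=1$, working on sets where $a_1,a_2,a_3$ are bounded. Such sets exhaust $\X^3$, so
\[
\Pi=\frac{2a_1U_1+U_1'-U_2'-U_3'}{2a_1-1}.
\]
All coefficients here are bounded, with $a/(2a-1)=1/(1+t)$ and $1/(2a-1)=(1-t)/(1+t)$. Integrate $g(x_2)h(x_3)$, where $g,h$ are bounded and $\nu(g)=\nu(h)=0$. The terms $U_2'$ and $U_3'$ contribute nothing, and we obtain
\begin{equation}\label{eq:K}
\nu\Bigl(\frac{t}{1+t}\Bigr)\,\nu(h\,Kg)=\nu\Bigl(\frac{Kg\cdot Kh}{1+t}\Bigr).
\end{equation}

\step{3}{a sum of non-negative terms}
Fix $g$ as above, put $v=Kg/(1+t)$, and take $h=v-\nu(v)$. Since $\nu(Kg)=0$, equation \eqref{eq:K} becomes
\begin{equation}\label{eq:v}
\iint v(x)^2\,\frac{(1+t(x))\,t(y)}{1+t(y)}\,\nu(dx)\nu(dy)=\iint v(x)v(y)\,\pi(dx,dy)-\nu(v)^2.
\end{equation}
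We have $K_x\geq(1-t(x))\nu$, and $\pi$ is symmetric. Hence
\[
\Gamma(dx,dy):=\pi(dx,dy)-\bigl(1-t(x)\wedge t(y)\bigr)\nu(dx)\nu(dy)
\]
is a symmetric non-negative measure. Its marginals have $\nu$-density $x\mapsto\int t(x)\wedge t(y)\,\nu(dy)$. Express $\pi$ through $\Gamma$ in \eqref{eq:v}, and use $2v(x)v(y)=v(x)^2+v(y)^2-(v(x)-v(y))^2$ in the integral against $\Gamma$. The result is
\begin{equation}\label{eq:sos}
\iint v(x)^2d(x,y)\,\nu(dx)\nu(dy)+\frac12\iint\bigl(v(x)-v(y)\bigr)^2\Gamma(dx,dy)+\int_0^1\Bigl(\int_{\{t>r\}}v\,d\nu\Bigr)^2dr=0,
\end{equation}
where the last term is $\iint(t(x)\wedge t(y))v(x)v(y)\,\nu(dx)\nu(dy)$, and
\[
d(x,y)=\frac{(1+t(x))\,t(y)}{1+t(y)}-t(x)\wedge t(y)=
\begin{cases}
\dfrac{t(y)\,(t(x)-t(y))}{1+t(y)},&t(y)\leq t(x),\\[2ex]
\dfrac{t(y)-t(x)}{1+t(y)},&t(y)>t(x).
\end{cases}
\]
Thus $d\geq0$, with equality exactly when $t(y)\in\{0,t(x)\}$. All three terms in \eqref{eq:sos} must therefore vanish.

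\step{4}{identification of $R$}
Suppose first that $v=0$ $\nu$-a.e.\ for every $g$. Then $K_x=\nu$, that is $R_x=f(x)\nu$, for $\nu$-a.e.\ $x$. By induction $P_n=\nu$ a.s.\ for all $n$, and the sequence is i.i.d.

Otherwise, the first term in \eqref{eq:sos} provides a point $x$ with $d(x,y)=0$ for $\nu$-a.e.\ $y$. So $f\in\{0,m\}$ $\nu$-a.e., where $m=f(x)$. Put $B=\{f>0\}$ and $b=\nu(B)$. Both $m$ and $b$ are positive, since $f=0$ $\nu$-a.e.\ belongs to the previous case. The marginals of $\Gamma$ vanish on $B^c$, so $\pi=\nu\otimes\nu$ outside $B\times B$. Consequently,
\begin{equation}\label{eq:offB}
R_x(\cdot\cap B^c)=m\,\nu(\cdot\cap B^c)\quad\text{and}\quad R_x(B)=mb,\qquad\text{for $\nu$-a.e.\ }x\in B.
\end{equation}
On $B\times B$ we have $\Gamma(dx,dy)=\nu(dx)R_x(dy)/(1+m)$. Apply \eqref{eq:sos} to $g=\ind_A-\nu(A)$, with $A$ in a countable generating algebra. Its second term shows that $K_x=K_y$, and hence $R_x=R_y$, for $\Gamma$-a.e.\ $(x,y)$.

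We finish along the lines of \cite[proof of Theorem 3.7]{SS}. Let $\cG$ be the $\sigma$-algebra generated by $x\mapsto R_x$. It is countably generated and contains $B$. Define $\rho_x=R_x(\cdot\cap B)/R_x(B)$ when $R_x(B)>0$. For the other $x$, let $\rho_x=\nu(\cdot\mid B^c)$ if $b<1$, and $\rho_x=\nu$ if $b=1$. Then $\rho$ is $\cG$-measurable. The measure $\nu(dx)\rho_x(dy)$ is a multiple of $\Gamma$ on $B\times B$, a multiple of $\nu\otimes\nu$ on $B^c\times B^c$, and zero elsewhere. It is therefore symmetric and carried by $\{(x,y):R_x=R_y\}$. For $G\in\cG$ and $A\in\cX$, it follows that
\[
\int_G\rho_x(A)\,\nu(dx)=\int_A\rho_x(G)\,\nu(dx)=\nu(A\cap G).
\]
So $\rho=\nu(\cdot\mid\cG)$, and \eqref{eq:offB} gives \eqref{eq:form}. Exchangeability follows from Lemma \ref{lem:converse}.
\end{proof}

For Theorem \ref{thm:hidden} we need a deterministic comparison lemma. Let $R$ be a finite kernel on $\X$, and $f(x)=R_x(\X)$. Call a probability measure $P$ \emph{compatible} with $R$ if $P(f)<\infty$ and, as finite signed measures on $\X^2$,
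\begin{equation}\label{eq:compatible}
P(dx)R_x(dy)-P(dy)R_y(dx)=\bigl(f(x)-f(y)\bigr)P(dx)P(dy).
\end{equation}
Write $f^*(P)\in[0,\infty]$ for the $P$-essential supremum of $f$.

\begin{lemma}\label{lem:compare}
Let $P$ and $P'$ be compatible with $R$, and suppose that $P'\leq\Lambda P$ for some $\Lambda<\infty$. Then $P'(f)\leq P(f)$. If equality holds, then $f^*(P')=f^*(P)$, and $P'=P$ on $\{f<f^*(P)\}$.
\end{lemma}

\begin{proof}
Integrating $x$ out of \eqref{eq:compatible} gives $PR=P(f)P$, and likewise for $P'$. Hence
\[
P'(f)^n=P'R^n(\X)\leq\Lambda PR^n(\X)=\Lambda P(f)^n\qquad\text{for all }n,
\]
which proves the first claim.

Now assume $P'(f)=P(f)$ and $P'\neq P$. Let $\alpha:\X\to[0,\Lambda]$ be a density of $P'$ with respect to $P$. Put $M(dx,dy)=P(dx)R_x(dy)$, and let $M^\top$ be its image under the exchange of coordinates. By \eqref{eq:compatible} for $P$ and $P'$, we have $\alpha(x)M-\alpha(y)M^\top=\alpha(x)\alpha(y)(M-M^\top)$, that is,
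\begin{equation}\label{eq:alpha}
\alpha(x)\bigl(1-\alpha(y)\bigr)M=\alpha(y)\bigl(1-\alpha(x)\bigr)M^\top .
\end{equation}
Let $A_+$, $A_-$ and $A_0$ be the sets where $\alpha>1$, $\alpha<1$ and $\alpha=1$. On $A_+\times A_-$, the coefficient on the left of \eqref{eq:alpha} is positive and the one on the right is non-positive. On $A_0\times A_+$, the first is negative and the second is zero. So $M$ vanishes on both rectangles, and \eqref{eq:compatible} yields
\begin{equation}\label{eq:order}
f(x)\leq f(y)\qquad\text{for $(P\otimes P)$-a.e.\ }(x,y)\in(A_+\times A_-)\cup(A_0\times A_+).
\end{equation}
With $\delta=P((\alpha-1)^+)=P((1-\alpha)^+)>0$, we also have
\[
\iint(\alpha(x)-1)^+(1-\alpha(y))^+\bigl(f(y)-f(x)\bigr)P(dx)P(dy)=\delta\bigl(P(f)-P'(f)\bigr)=0.
\]
Thus $f(x)=f(y)$ a.e.\ on $A_+\times A_-$, so $f$ equals a constant $c$ $P$-a.e.\ on $A_+\cup A_-$. By \eqref{eq:order}, $f\leq c$ $P$-a.e.\ on $A_0$. Since $P'\ll P$ and both measures charge $A_+$, we get $f^*(P)=f^*(P')=c$. Finally, $\alpha=1$ $P$-a.e.\ on $\{f<c\}$.
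\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hidden}]
Let $\tP$ be the directing random measure, and put
\[
R_x=\int\eta\,Q_x(d\eta),\qquad f(x)=R_x(\X),\qquad s=\tP(f).
\]
By (C2), $\E[s]=\nu(f)<\infty$. All $X_n$ have law $\nu$, so we may modify $Q$ on a $\nu$-null set and assume that $f$ is finite everywhere.

\step{1}{laws of large numbers}
Let $F\geq0$ be measurable on $\X\times\mathbb{M}$, with $\E F(X_1,\xi_1)<\infty$, and write $\bar F(x)=\int F(x,\eta)Q_x(d\eta)$. We claim that
\begin{equation}\label{eq:lln}
\frac1n\sum_{i=1}^nF(X_i,\xi_i)\longrightarrow\tP(\bar F)\qquad\text{a.s.\ and in }L^1.
\end{equation}
Put $F_k=F\ind_{\{F\leq k\}}$. The pairs $(X_i,\xi_i)$ are identically distributed. As in Kolmogorov's strong law, it follows that $\sum_ii^{-2}\E[F_i(X_i,\xi_i)^2]<\infty$ and that, a.s., $F_i(X_i,\xi_i)=F(X_i,\xi_i)$ for all large $i$. The averages of the martingale differences $F_i(X_i,\xi_i)-\bar F_i(X_i)$ thus tend to $0$ a.s. Since $\bar F_k\leq\bar F_i\leq\bar F$ for $i\geq k$, and $\tP(\bar F_k)\uparrow\tP(\bar F)$, the averages of $\bar F_i(X_i)$ tend to $\tP(\bar F)$ a.s. This proves a.s.\ convergence in \eqref{eq:lln}, and uniform integrability gives convergence in $L^1$. In particular, $S_n/n\to s$ a.s.

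For bounded $g$, the variables $g(X_i)-P_{i-1}(g)$ are bounded martingale differences. So the Ces\`aro means of $P_n(g)$ converge a.s.\ to $\tP(g)$. On $\{s=0\}$, all $f(X_i)$ and hence all $W_i$ vanish a.s., so that $P_n=\nu$ for all $n$. If this event had positive probability, the choice $g=\ind_{\{f>0\}}$ would give $\nu(f>0)=0$, and the sequence would be i.i.d. Therefore $s>0$ a.s. By \eqref{eq:lln}, the ratio $P_n(g)=\mu_n(g)/S_n$ then converges a.s., and its limit must be its Ces\`aro limit:
\begin{equation}\label{eq:Pn}
P_n(g)\longrightarrow\tP(g)\qquad\text{a.s.}
\end{equation}

\step{2}{$\tP$ is a.s.\ compatible with $R$}
Fix measurable $g,h:\X\to[0,1]$ and $\varepsilon>0$. Put $f_1(x)=\int(\eta(\X)\wedge1)Q_x(d\eta)$, and note that $0<\tP(f_1)\leq s$ a.s. Let $\varphi$ be a measurable function of $\tP$ with $|\varphi|\leq1$ that vanishes on $\{\tP(f_1)\leq2\varepsilon\}$. Define
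\[
\varphi_n=\E[\varphi\mid X_1,\ldots,X_n]\,\ind\Bigl\{\sum_{i=1}^nf_1(X_i)\geq2\varepsilon n\Bigr\}.
\]
Then $\varphi_n\to\varphi$ a.s. Because $\varphi_n$ depends only on the first $n$ colors, exchangeability gives
\[
\E\bigl[\varphi_n\{g(X_{n+1})h(X_{n+2})-h(X_{n+1})g(X_{n+2})\}\bigr]=0.
\]
Condition on $\cF_{n+1}$ and apply \eqref{eq:increment}. The term $g(X_{n+1})P_n(h)-h(X_{n+1})P_n(g)$ has mean zero given $\cF_n$. After multiplying by $n$, we are left with
\begin{equation}\label{eq:J}
\E\Bigl[\varphi_n\frac{n}{S_{n+1}}J_n\Bigr]=0,
\end{equation}
where
\[
J_n=g(X_{n+1})\bigl\{\xi_{n+1}(h)-W_{n+1}P_n(h)\bigr\}-h(X_{n+1})\bigl\{\xi_{n+1}(g)-W_{n+1}P_n(g)\bigr\}.
\]
Note that $|J_n|\leq2W_{n+1}$, so the integrand in \eqref{eq:J} is bounded by $2n$.

On $\{\varphi_n\neq0,\,S_n<\varepsilon n\}$, the martingale $\sum_{i\leq n}(f_1(X_i)-W_i\wedge1)$ exceeds $\varepsilon n$. Its increments are bounded by $1$, so by the Azuma--Hoeffding inequality this event contributes at most $2ne^{-\varepsilon^2n/2}$ to \eqref{eq:J}. The variables $\varphi_n(n/S_{n+1})\ind\{S_n\geq\varepsilon n\}$ are bounded by $1/\varepsilon$ and converge a.s.\ to $\varphi/s$. Let $\tilde J_n$ be $J_n$ with $\tP$ in place of $P_n$. By \eqref{eq:Pn} and the uniform integrability of $(W_n)$, equation \eqref{eq:J} implies $\E[(\varphi/s)\tilde J_n]\to0$. Averaging over $n$ and using the $L^1$ convergence in \eqref{eq:lln}, we get $\E[(\varphi/s)\Psi]=0$, where
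\[
\Psi=\tP(g\,Rh)-\tP(h\,Rg)-\tP(gf)\tP(h)+\tP(g)\tP(hf).
\]
Choose $\varphi=\operatorname{sgn}(\Psi)\ind\{\tP(f_1)>2\varepsilon\}$ and let $\varepsilon\downarrow0$. Then $\Psi=0$ a.s. Letting $g,h$ range over the indicators of a countable generating algebra, we conclude that $\tP$ satisfies \eqref{eq:compatible} a.s.

\step{3}{a dominated copy of $\tP$ that is independent of $X_1$}
We realize the urn by the continuous-time embedding of Athreya and Karlin \cite{AK}. Individuals have types in $\X\times\mathbb{M}$ and never die. Founders arrive at the times $\tau_1<\tau_2<\cdots$ of a Poisson process of rate $\theta$, with independent types of law $\nu(dx)Q_x(d\eta)$. From its birth onward, and independently of the others, an individual of type $(x,\eta)$ produces children of type in $dy\times d\eta'$ at Poisson rate $\eta(dy)Q_y(d\eta')$. A founder and its descendants form a \emph{family}. The families, each timed from the arrival of its founder, are i.i.d.\ and independent of $(\tau_k)$.

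Let $T_1<T_2<\cdots$ be the successive times at which an individual appears. By lack of memory, the corresponding types satisfy \eqref{eq:model}, and the variables $S_n(T_{n+1}-T_n)$ are i.i.d.\ standard exponential. We take these types to be $(X_n,\xi_n)_{n\geq1}$. By Step 1, $\Lambda:=\sup_{n\geq1}S_n/n$ is a.s.\ finite, so
\[
T_{2n}-T_n\geq\frac{1}{2\Lambda n}\sum_{k=n}^{2n-1}S_k(T_{k+1}-T_k)\longrightarrow\frac1{2\Lambda}\qquad\text{a.s.}
\]
In particular $T_n\to\infty$, so every individual is listed. Moreover, the population size $N(u)$ at time $u$ satisfies $N(u+1/(3\Lambda))\leq2N(u)+1$ for all large $u$. Iterating, we see that a.s.
\begin{equation}\label{eq:doubling}
\limsup_{u\to\infty}\frac{N(u+r)}{N(u)}<\infty\qquad\text{for all }r>0.
\end{equation}

Delete the first family and shift time by $\tau_1$. What remains is a copy of the whole system that is independent of $X_1$. Its sequence of colors has a directing random measure $\tP'$, which has the same law as $\tP$ and is independent of $X_1$. Let $N_k(u)$ be the size of the $k$th family at time $\tau_k+u$, and put
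\[
\gamma=\limsup_{u\to\infty}\frac{N(u)-N_1(u-\tau_1)}{N(u)}.
\]
For each $A\in\cX$, the whole population contains at least as many individuals with color in $A$ as the reduced one. Passing to limiting frequencies gives $\tP\geq\gamma\tP'$ a.s.

We claim that $\gamma>0$ a.s. On $\{\gamma=0\}$, we have $N_1(u)/N(u+\tau_1)\to1$, and $N_k(u)/N(u+\tau_k)\to0$ for every $k\geq2$. By \eqref{eq:doubling}, this event is a.s.\ contained in $E_1$, where
\[
E_j=\{N_k(u)/N_j(u)\to0\text{ as }u\to\infty,\text{ for every }k\neq j\}.
\]
The events $E_1,E_2,\ldots$ are disjoint, and they have equal probabilities because the families are i.i.d. Hence $\PP(E_1)=0$, which proves the claim.

\step{4}{$\tP$ is non-random where $f$ is not maximal}
By Steps 2 and 3, Lemma \ref{lem:compare} applies a.s.\ to $(\tP,\tP')$. It gives $\tP'(f)\leq\tP(f)$, and equality holds a.s.\ because both sides have mean $\nu(f)$. Hence, a.s.,
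\[
f^*(\tP)=f^*(\tP')\qquad\text{and}\qquad\tP=\tP'\ \text{ on }\{f<f^*(\tP)\}.
\]
In particular, $f^*(\tP)$ is independent of $X_1$. Since $f(X_1)\leq f^*(\tP)$ a.s., we have $\PP(f^*(\tP)\leq r)\,\nu(f>r)=0$ for every $r$. Thus $f^*(\tP)\geq f^*(\nu)$ a.s.

Let $D=\{f<f^*(\nu)\}$. For measurable $A\subseteq D$, the variable $\tP(A)=\tP'(A)$ is independent of $X_1$, so $\E[\tP(A)^2]=\E[\tP(A)\ind_A(X_1)]=\nu(A)^2$. We conclude that
\begin{equation}\label{eq:D}
\tP=\nu\ \text{ on }D\quad\text{a.s.},\qquad\text{and}\qquad f\text{ is $\nu$-a.e.\ constant on }D^c .
\end{equation}

\step{5}{two sets of colors that are reinforced only from within}
Let $K_x$ be the conditional law of $X_2$ given $X_1=x$. By \eqref{eq:D} we can take $K_x=\nu$ for all $x\in D$, so that
\[
B:=\{x:K_x\neq\nu\}\subseteq D^c .
\]
Fix $A\in\cX$, and put $\varphi=\tP(A)-\nu(A)$ and $h(x)=K_x(A)-\nu(A)$. Then $\E[\varphi\tP(dx)]=h(x)\nu(dx)$. Take expectations in \eqref{eq:compatible} with $P=\tP$, first with weight $1$ and then with weight $\varphi$. Writing now $M(dx,dy)=\nu(dx)R_x(dy)$, we get
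\begin{align*}
M-M^\top&=(f(x)-f(y))\,\E[\tP(dx)\tP(dy)],\\
h(x)M-h(y)M^\top&=(f(x)-f(y))\,\E[\varphi\tP(dx)\tP(dy)].
\end{align*}
By \eqref{eq:D}, both right-hand sides vanish on $D^c\times D^c$. On $D\times D^c$, the two expectations equal $\nu(dx)\nu(dy)$ and $h(y)\nu(dx)\nu(dy)$. Subtracting $h(y)$ times the first equation from the second therefore gives $(h(x)-h(y))M=0$ on $\X\times D^c$. As $A$ is arbitrary,
\begin{equation}\label{eq:KK}
K_x=K_y\qquad\text{for $M$-a.e.\ }(x,y)\in\X\times B.
\end{equation}

The sequence is not i.i.d., so we can choose $A$ with $\int_Ah\,d\nu=\operatorname{Var}\tP(A)>0$. Since $\nu(h)=0$, the subsets $C=\{h>0\}$ and $C'=B\setminus C$ of $B$ both have positive $\nu$-measure. Whether $x$ belongs to $C$, or to $C'$, depends only on $K_x$. So \eqref{eq:KK} gives $M(C^c\times C)=M((C')^c\times C')=0$. In other words, a.s.\ for every $n$,
\begin{equation}\label{eq:within}
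\xi_n(C)=0\ \text{ if }X_n\notin C,\qquad\xi_n(C')=0\ \text{ if }X_n\notin C'.
\end{equation}
Put $b=\nu(B)>0$. We have $\E[\tP(B^c)^2]=\int_{B^c}K_x(B^c)\nu(dx)=(1-b)^2$, and hence
\begin{equation}\label{eq:b}
\tP(B)=b\qquad\text{a.s.}
\end{equation}

\step{6}{the mass added to $B$}
By \eqref{eq:b}, the sequence visits $B$ infinitely often, say at times $\sigma_1<\sigma_2<\cdots$; put $\sigma_0=0$. Given $\tP$, the subsequence $(X_{\sigma_k})_{k\geq1}$ is i.i.d.\ with law $\tP(\cdot\mid B)$, so it is exchangeable. By \eqref{eq:within}, the restriction of the urn to $B$ does not change between visits. Summing over the values of $\sigma_{k+1}$, we find that the conditional law of $(X_{\sigma_{k+1}},\xi_{\sigma_{k+1}})$ given $\cF_{\sigma_k}$ is $P_{\sigma_k}(dx\mid B)Q_x(d\eta)$.

Let $Y$ and $Y'$ be independent, where $Y$ has the law of $\xi_1(C)$ given $X_1\in C$, and $Y'$ has the law of $\xi_1(C')$ given $X_1\in C'$. Put $c=\theta\nu(C)$, $c'=\theta\nu(C')$ and
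\[
U=\frac1{c+c'+Y},\qquad U'=\frac1{c+c'+Y'},\qquad H=\frac{c+Y}{c+c'+Y+Y'}.
\]
By \eqref{eq:within}, the urn coincides with $\theta\nu$ on each of $C$ and $C'$ until the first visit to that set. Hence the probabilities that $(X_{\sigma_k})_{k\geq1}$ starts with the patterns $CC'$, $C'C$, $CC'C$ and $C'CC$ are $cc'/(c+c')$ times
\[
\E[U],\qquad\E[U'],\qquad\E[UH],\qquad\E[U'H],
\]
respectively. Exchangeability gives $\E[U]=\E[U']$ and $\operatorname{Cov}(U,H)=\operatorname{Cov}(U',H)$.

Now $U$ is strictly decreasing in $Y$, while $\E[H\mid Y]$ is strictly increasing in $Y$. So $\operatorname{Cov}(U,H)\leq0$, with equality only if $Y$ is constant. Both $U'$ and $\E[H\mid Y']$ are strictly decreasing in $Y'$. So $\operatorname{Cov}(U',H)\geq0$, with equality only if $Y'$ is constant. Thus $Y$ and $Y'$ are a.s.\ constant, and they have a common value $y_0$ because $\E[U]=\E[U']$. Together with \eqref{eq:within}, this gives
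\begin{equation}\label{eq:xiB}
\xi_1(B)=y_0\ind_B(X_1)\qquad\text{a.s.}
\end{equation}

\step{7}{the total mass}
By \eqref{eq:b}, the indicators $\ind_B(X_n)$ are i.i.d.\ with mean $b$. Using \eqref{eq:xiB},
\[
(1-b)b=\PP(X_1\notin B,X_2\in B)=\E\Bigl[\frac{\theta b}{\theta+W_1};\,X_1\notin B\Bigr].
\]
Hence $W_1=0$ a.s.\ on $\{X_1\notin B\}$, and likewise $W_2=0$ a.s.\ on $\{X_2\notin B\}$. It follows that
\[
\E[P_1(B^c)^2]=\PP(X_2\notin B,X_3\notin B)=(1-b)^2=\bigl(\E[P_1(B^c)]\bigr)^2 .
\]
So $P_1(B)=b$ a.s., that is, $\theta b+y_0\ind_B(X_1)=b(\theta+W_1)$. Thus $W_1=(y_0/b)\ind_B(X_1)$ a.s., and (C1) holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
We perturb an i.i.d.\ urn. Let $\theta=1$ and $\nu(\{1\})=p$, with $p\in(0,1)$ chosen below. Put $g(x)=(x-p)/\sqrt{p(1-p)}$, so that $\nu(g)=0$ and $\nu(g^2)=1$. Let $a,a'$ be independent and uniform on $\{2,3,4\}$, and write $\Delta=a+a'-1$. The parameter is a pair $u=(u_0,u_1)\in\mathbb{R}^6$ of functions on $\{2,3,4\}$. Let $Q_x$ be the law of the measure
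\[
\bigl(a-1+a\,u_x(a)\,g(y)\bigr)\nu(dy).
\]
This measure has mass $a-1$, and it is non-negative for all small $u$.

For functions $v,w$ on $\{2,3,4\}$, put
\[
\ell_0(v)=\E[v(a)],\qquad\ell(v)=\E\Bigl[\frac{a\,v(a)}{\Delta}\Bigr],\qquad q(v,w)=\E\Bigl[\frac{v(a)\,(a\,v(a)+a'w(a'))}{\Delta}\Bigr].
\]
The density of $(X_1,X_2,X_3)$ with respect to $\nu^{\otimes3}$ is
\[
\E\Bigl[\bigl(1+u_x(a)g(y)\bigr)\Bigl(1+\frac{a\,u_x(a)+a'u_y(a')}{\Delta}\,g(z)\Bigr)\Bigr]=1+\ell_0(u_x)g(y)+\Phi(x,y)g(z),
\]
where $\Phi(x,y)=\ell(u_x)+\ell(u_y)+g(y)q(u_x,u_y)$. Let $\langle\cdot\rangle$ denote integration against $\nu(dx)\nu(dy)$, and put
\[
\kappa(u)=\langle g(x)\ell_0(u_x)\rangle=\E[g(X_1)g(X_2)].
\]
Expand the density in products of $1$ and $g$. It is symmetric if and only if
\begin{equation}\label{eq:manifold}
\langle\ell_0(u_x)\rangle=0,\qquad\langle\Phi\rangle=0,\qquad\langle g(x)\Phi\rangle-\kappa(u)=0,
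\end{equation}
and $\Phi(0,1)=\Phi(1,0)$. The last condition says that the quadratic form
\[
\Theta(u)=(1-p)\,q(u_0,u_1)+p\,q(u_1,u_0)
\]
vanishes.

The linear parts of the three polynomials in \eqref{eq:manifold} are $\langle\ell_0(u_x)\rangle$, $2\langle\ell(u_x)\rangle$ and $\langle g(x)\ell(u_x)\rangle-\kappa(u)$. The functionals $\ell_0$ and $\ell$ are linearly independent, because $\E[a/\Delta\mid a]$ is strictly increasing in $a$. Hence the three linear parts and $\kappa$ are linearly independent. Let $\mathcal{N}$ be the common kernel of the three linear parts; then $\kappa$ does not vanish identically on $\mathcal{N}$. By the implicit function theorem, there is a smooth map $\psi$ from a neighborhood of $0$ in $\mathcal{N}$ to $\mathbb{R}^6$ such that $\psi(w)$ solves \eqref{eq:manifold} and $\psi(w)=w+O(|w|^2)$.

Choose $v\neq0$ with $\ell_0(v)=\ell(v)=0$. For $c_0,c_1\in\mathbb{R}$, the vector $(c_0v,c_1v)$ lies in $\mathcal{N}\cap\ker\kappa$, and
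\[
\Theta(c_0v,c_1v)=\lambda_1\bigl((1-p)c_0^2+pc_1^2\bigr)+\lambda_2c_0c_1 .
\]
Here $\lambda_1=\E[a\,v(a)^2/\Delta]>0$. Symmetrizing in $(a,a')$ and using $\ell_0(v)=0$, we also find
\[
\lambda_2=\E\Bigl[\frac{a'v(a)v(a')}{\Delta}\Bigr]=\frac12\,\E\Bigl[\frac{v(a)v(a')}{\Delta}\Bigr]=\frac12\int_0^1\bigl(\E[v(a)r^{a-1}]\bigr)^2dr>0.
\]
Neither constant depends on $p$. Fix $p$ with $4p(1-p)\lambda_1^2<\lambda_2^2$, so that $\Theta$ takes both signs on these vectors. Adding a small vector of $\mathcal{N}$ on which $\kappa$ is positive, we obtain $w_+,w_-\in\mathcal{N}$ with $\kappa(w_\pm)>0$ and $\Theta(w_-)<0<\Theta(w_+)$.

Consider the path $r\mapsto\psi(\varepsilon(rw_++(1-r)w_-))$, $0\leq r\leq1$. For small $\varepsilon>0$, it consists of admissible parameters, $\kappa$ is positive along it, and $\Theta$ has opposite signs at its endpoints. At a zero of $\Theta$ on the path, $(X_1,X_2,X_3)$ is exchangeable and $\E[g(X_1)g(X_2)]>0$. The resulting RMVPS is not i.i.d., satisfies (C2), and violates (C1). By Theorem \ref{thm:hidden} and Proposition \ref{prop:stationary}, it is not stationary.
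\end{proof}

\section{Discussion}\label{sec:discussion}

When the added mass is integrable or visible, a stationary urn sequence is either i.i.d.\ or is driven by the non-random reinforcement \eqref{eq:form}. Within this class, the available priors are therefore exactly those in \eqref{eq:prior}. With visible mass, exchangeability can be checked on three draws, and this number cannot be lowered.

Three questions about hidden mass are not settled here. First, we do not know whether (C2) can be dropped from Theorem \ref{thm:hidden}. The proof uses it both for the identity \eqref{eq:compatible} and for the growth bound \eqref{eq:doubling}. Second, we do not describe all $Q$ with hidden mass for which the colors are i.i.d. Every reinforcement $\xi_n=W_n\nu$ has this property, and Theorem \ref{thm:three} excludes others only under (C1). Finally, Proposition \ref{prop:example} leaves open whether exchangeability of some fixed number of draws, larger than three, implies exchangeability of the whole sequence.

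\end{document}
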